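# Homogeneous Algorithms Can Displace Almost Perfect Ones in Personalized Pricing

Claude

*Autonomous unpublished manuscript*

## Abstract

Competitors who price with a shared algorithm make the same mistakes, and they can profit from doing so. Jo, Creel, Wilson, and Raghavan (2025) proved that two firms may prefer a shared algorithm to independent ones that are better by a sufficiently small margin. We determine how large the margin can be, for any number $n$ of firms. *(1)* In their model of binary predictions, a fully shared algorithm of accuracy $a$ displaces independent algorithms of accuracy $b>a$ in some market exactly when $b^n<a$. We also give exact conditions for each market and each degree of correlation. *(2)* When algorithms estimate willingness to pay, this cap disappears. For an explicit range of price ratios, a shared estimate with Gaussian error of any variance supports an equilibrium that earns more than every equilibrium with sufficiently precise private estimates. No firm would trade the shared estimate even for the exact valuation. The range is exact up to boundary cases. In both settings consumers are strictly worse off.

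## 1. Introduction

A seller who hands out targeted discounts must predict which customers would have paid full price. It can build a predictor, or it can buy the one its competitors use. The purchased predictor may say less about the customer, but it also says what the competitors are about to charge.

Jo et al. (2025) showed that this second kind of information can be worth more than the first. Their main result (their Theorem 5.3) concerns two firms facing sufficiently price-sensitive consumers. For each accuracy of a vendor's algorithm, it provides a higher accuracy for in-house algorithms at which joint adoption and joint independence are both equilibria, and adoption is more profitable. The proof is by continuity at equal accuracies, so it guarantees only a small, unspecified gap. It also assumes that firms follow their predictions in equilibrium. Their study of more than two firms is numerical and holds accuracy equal across algorithms.

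**Accuracy and competition.** The size of the gap matters for the antitrust questions they raise. A tiny loss of accuracy would be hard to detect and easy to excuse, and better in-house models would soon make the issue obsolete. If the loss can be large, progress in prediction need not restore competition.

**Our contributions.** We strengthen their theorem in two ways.

First, we solve their model for $n$ firms. We give necessary and sufficient conditions for their conclusion in each market (Theorem 4.1). We then find exactly which pairs of accuracies occur in some market (Theorem 4.2). With ten firms, a shared algorithm that is right 60% of the time can displace independent ones that are right 95% of the time.

Second, we keep their payoffs and let algorithms estimate the consumer's valuation. Our main result (Theorem 5.3) identifies the markets in which an arbitrarily noisy shared estimate displaces *all* sufficiently precise private estimates. The comparison covers every pricing equilibrium with private estimates, including mixed, asymmetric and non-monotone ones. With a suitable vendor classifier, any positive degree of correlation suffices (Proposition 5.4). When adoption is public, choosing the worse algorithm can be weakly dominant (Theorem 5.5).

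## 2. Related Work

**Homogeneity and monoculture.** The closest work is Jo et al. (2025), from whom we take the question, the payoffs and their $n$-firm extension. In hiring, Kleinberg and Raghavan (2021) show that adopting a more accurate shared ranking can be dominant and yet lower welfare. Kleinberg, Sinanaj, and Tardos (2026) bound that loss by a tight factor of two. Here the shared algorithm is the less accurate one, and firms gain from it.

**Information in oligopoly.** The value of common information under strategic complementarity is well known in linear-quadratic models (Vives, 1984; Morris and Shin, 2002; Hellwig and Veldkamp, 2009). Miklós-Thal and Tucker (2019) show that better demand forecasts can undermine collusion in a repeated game. Our game is played once and has no punishments.

**Global games.** Section 5 builds on the insight of Carlsson and van Damme (1993) that small private errors can eliminate an efficient equilibrium. For two firms with small independent errors, Lemma 5.1 is an instance of their mechanism. Our upper price threshold is the Laplacian criterion of Morris and Shin (2003). Frankel, Morris, and Pauzner (2003) connect selection to potentials in games with strategic complementarities. Other selection results include Goldstein and Pauzner (2005), Hoffmann and Sabarwal (2018), and Golden (2026).

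With three or more firms, our pricing game has neither strategic complements nor strategic substitutes, and we allow correlated errors. We therefore prove uniqueness directly, from an identity that every equilibrium satisfies. The identity comes from shifting all strategies at once in a potential (Monderer and Shapley, 1996). Related shift arguments appear in Frankel et al. (2003) and, in coding theory, in Yedla et al. (2012). Our converse adapts the potential-maximization argument of Ui (2001).

## 3. Model

There are $n\ge2$ firms with zero cost. Each offers a consumer one of two prices $H>L>0$, and we write $R=H/L$. The consumer has valuation $V\ge L$. Her type is $\tau_H$ if $V\ge H$, which has probability $\theta\in(0,1)$, and $\tau_L$ otherwise.

**Consumer behavior.** If only one price is offered, she buys whenever it is at most $V$. If both are offered, type $\tau_L$ pays $L$, while type $\tau_H$ pays $H$ with probability $\sigma\in[0,1/2]$ and $L$ otherwise. The sale goes to a uniformly random firm among those charging the price paid. This is the demand model in Appendix E of Jo et al., and for $n=2$ it is their main model.

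**Firms' utility.** Suppose $j$ rivals charge $H$. A firm's *gain* from charging $H$ instead of $L$ is $d_j$ against type $\tau_H$ and $e_j$ against type $\tau_L$, where

$$
d_0=\sigma H-\frac Ln,\qquad d_j=\frac{\sigma H}{j+1}-\frac{(1-\sigma)L}{n-j}\quad(0<j<n-1),
$$

$$
d_{n-1}=\frac Hn-(1-\sigma)L,\qquad e_j=-\frac{L}{n-j}.\tag{1}
$$

Let $D_H(u)$ and $D_L(u)$ be the expectations of $d_j$ and $e_j$ when $j\sim\mathrm{Binomial}(n-1,u)$.

**Equilibrium concept.** Each firm chooses either the vendor's algorithm or its own, together with a rule mapping the output to a price. For fixed algorithms, a profile of rules is a *Bayes Nash equilibrium* (BNE) if no firm profits from changing its rule. It is an *equilibrium* if no firm profits from changing its rule, its algorithm, or both. As in Jo et al., rivals keep their rules after a deviation. Theorem 5.5 treats the case where they can react.

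**Binary predictions.** In Section 4, each algorithm predicts the type, with the same accuracy on both types. To *follow* it is to charge $H$ exactly when it predicts $\tau_H$. Own algorithms have accuracy $b$ and independent errors. The vendor's algorithm has accuracy $a$, with $1/2\le a<b\le1$. With probability $\rho\in(0,1]$ all adopters receive the same draw, and otherwise their draws are independent. For $n=2$ this is the distribution used by Jo et al., with $(a,b,\rho)=(a_c,a_i,\rho_c)$.

Equivalently, draw $U$ independently of the type, with

$$
\mathbb P(U=1)=\rho a,\qquad \mathbb P(U=0)=\rho(1-a),\qquad \mathbb P(U=a)=1-\rho .
$$

Given $U$, adopters are independently correct with probability $U$.

We say that $a$ **displaces** $b$ if the conclusion of Jo et al.'s theorem holds. That is, universal adoption and universal independence are both equilibria with firms following their predictions, and every firm earns strictly more under adoption.

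## 4. Main Results for Binary Predictions

**(1) Two inequalities decide whether accuracy is given up.** Define

$$
\sigma_n^*=\frac{\theta R-(n-1)}{n\theta(R-1)},\qquad M=\mathbb E\big[\theta D_H(U)-(1-\theta)D_L(1-U)\big].
$$

**Theorem 4.1.** *Suppose following is a BNE under both universal adoption and universal independence. Then $a$ displaces $b$ if and only if*

$$
(b-a)M\le\rho a(1-a)\,\theta(H-L)(\sigma_n^*-\sigma)\tag{2}
$$

*and*

$$
\theta(H-L)(1-\sigma)\big(\mathbb E[U^n]-b^n\big)>\big(\theta\sigma(H-L)+(1-\theta)L\big)\big(\mathbb E[(1-U)^n]-(1-b)^n\big).\tag{3}
$$

*Displacement requires $\sigma<\sigma_n^*$ and strictly lowers consumer welfare. Conversely, if $\sigma<\sigma_n^*$, the values $b>a$ satisfying (2) and (3) form a nonempty interval with left endpoint $a$.*

Proofs are in Appendix B. Inequality (2) keeps a firm from leaving the vendor, and (3) compares profits. Since $\sigma_2^*$ is the threshold of Jo et al., the case $n=2$ recovers their theorem and shows that their threshold is necessary.

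**(2) The largest possible loss of accuracy grows with the number of firms.** The next result does not assume that following is a BNE. The markets we construct are shown to have that property.

**Theorem 4.2.** *Fix $n\ge2$, $\rho\in(0,1]$ and $1/2\le a<b\le1$. There is a market $(\theta,\sigma,R)$ in which $a$ displaces $b$ if and only if*

$$
b^n<\rho a+(1-\rho)a^n .
$$

With fully price-sensitive consumers, the high price is collected only when all $n$ firms predict correctly. The theorem says that the probability of this event is the only obstacle. For $\rho=1$ the frontier is $b=a^{1/n}$. The supremum of $b-a$ is then $2^{-1/n}-1/2$, which is about $0.207$ for two firms and tends to $1/2$.

## 5. Strategic Choices When Algorithms Estimate Valuations

A binary algorithm is assumed to err equally often on all consumers of a type. An algorithm that estimates $V$ will mostly misclassify consumers whose valuations are near $H$. This difference removes the cap in Theorem 4.2.

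### 5.1. Model

**Valuations.** Algorithms estimate a nondecreasing transform $W$ of $V$, with $\tau_H=\{W\ge h\}$ almost surely. We assume that $W$ has a density $f$ of bounded variation. For some $m<h<\bar w\le\infty$, the density is strictly decreasing on $[m,\bar w)$ and zero beyond $\bar w$.

One can take $W=V$ for exponential or Pareto valuations, and for truncated normal or lognormal valuations with mode below $H$. Every atomless distribution $F$ qualifies on the scale $W=-\log(1-F(V))$.

**Own algorithms.** Firm $i$ observes $X_i=W+\varepsilon Z_i$, where $\varepsilon>0$. The vector $Z$ is independent of $W$ and has a joint density in $W^{1,1}(\mathbb R^n)$, meaning that its weak gradient is integrable. Each marginal is log-concave or has bounded support. Errors may be correlated and need not be identically distributed. Every nonsingular Gaussian vector qualifies.

**The vendor's algorithm.** All adopters see the same real score $S$. Given $W$, it has a density and is independent of $Z$. Let $\pi=\mathbb P(\tau_H\mid S)$. We call $S$ *regular* if $\mathbb P(0<\pi<1)>0$ and $\operatorname{ess\,sup}\pi=1$. The sum of $W$ and independent Gaussian noise of any positive variance is regular. Under a *common rule*, all adopters charge $H$ exactly when $S$ lies in a given set $T$.

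### 5.2. Results

Read $1/0$ as $\infty$, and put

$$
\bar R_n=\frac{1+n(1-\sigma)\sum_{k=1}^{n-1}1/k}{1+n\sigma\sum_{k=1}^{n-1}1/k}.
$$

We first show that precise private estimates eliminate the high price altogether.

**Lemma 5.1.** *Suppose $R<\min\{1/(n\sigma),\bar R_n\}$. There is $\varepsilon_0>0$ such that, whenever $\varepsilon<\varepsilon_0$ and all firms use their own algorithms, the only BNE (up to null sets) is for every firm always to charge $L$.*

Intuitively, a firm whose estimate barely justifies charging $H$ expects some rival to have a lower estimate and to discount. It therefore discounts too, and the cutoff rises without limit. A shared score stops this process, because every firm knows which side of the cutoff its rivals are on.

**Lemma 5.2.** *Suppose $n(1-\sigma)<R<1/(n\sigma)$, and that $\pi>L/(L+d_{n-1})$ with positive probability. Under universal adoption, some common rule is a BNE in which each firm earns more than $L/n$. No firm can profit by switching to any algorithm whose output is independent of $S$ given $W$, including one that reports $W$ exactly. If the vendor's error is Gaussian, the rule can be taken to be a cutoff.*

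Together with a converse, these lemmas give our main result.

**Theorem 5.3.** *Let $S$ be any regular vendor score, and suppose*

$$
n(1-\sigma)<R<\min\Big\{\frac1{n\sigma},\ \bar R_n\Big\}.\tag{4}
$$

*There is $\varepsilon_0>0$, not depending on $S$, such that for every $\varepsilon<\varepsilon_0$:*

1. *Universal adoption with a suitable common rule is an equilibrium. So is universal use of own algorithms with the price $L$.*
2. *Every firm earns strictly more under adoption than in any BNE with own algorithms, by a margin that does not depend on $\varepsilon$.*
3. *Consumer welfare is strictly lower under adoption.*

*Conversely, suppose (4) fails and $R\notin\{n(1-\sigma),\,1/(n\sigma),\,\bar R_n\}$. For all sufficiently small $\varepsilon$, no common rule is an equilibrium with property 2.*

The range (4) is nonempty exactly when $n^2\sigma(1-\sigma)<1$. For two firms it is

$$
2(1-\sigma)<R<\frac{3-2\sigma}{1+2\sigma},
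$$

which is nonempty for every $\sigma<1/2$. For $\sigma=0$ it is $n<R<n\sum_{k=1}^n1/k$. The range does not involve $\theta$, so it includes markets with $\sigma\ge\sigma_n^*$, where Theorem 4.1 rules out displacement among binary algorithms.

Jo et al. allow any positive correlation among adopters. The conclusions above survive in that generality for suitable vendor classifiers.

**Proposition 5.4.** *Assume (4) and fix any $\rho\in(0,1]$. Let the vendor sell a binary prediction whose law depends only on the type. Adopters share one draw with probability $\rho$ and otherwise draw independently. There is an open interval of true positive rates such that, for each of them and every sufficiently small false positive rate, conclusions 1–3 of Theorem 5.3 hold with adopters following the prediction.*

So far, adoption is one equilibrium among others. Suppose now that choices of algorithm are observed before prices are set. Let $S=W+\varepsilon_cZ_0$. Here $Z_0$ is independent of $(W,Z)$ and has a $W^{1,1}$ density that is log-concave or has bounded support.

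**Theorem 5.5.** *Suppose*

$$
n(1-\sigma)<R<\frac{1+n(1-\sigma)}{1+n\sigma}.\tag{5}
$$

*There is $\varepsilon_1>0$ such that, for all $0<\varepsilon<\varepsilon_c<\varepsilon_1$, universal adoption admits a BNE paying each firm more than $L/n$. After every other adoption profile, the only BNE is always to charge $L$. If firms play the profitable BNE after universal adoption, then adopting is weakly dominant.*

The ratio $\varepsilon_c/\varepsilon$ can be arbitrarily large. The range (5) is contained in (4), is nonempty whenever (4) is, and equals (4) for two firms.

## 6. A Worked Example

Take two firms, $\sigma=0$, $L=1$ and $H=2.5$. Let $W=V$, with $V-1$ standard exponential. Then $\theta=e^{-1.5}$ and $\sigma_2^*<0$, so no accuracy is given up in the binary model.

The constants in Proposition B.1 are $m=1$, $\delta=1/4$, $c=1/8$, $\beta=1/2$ and $C=K=1$. They give $\eta_0>0.021$. By Lemma A.2, Gaussian errors with standard deviation at most $0.15$ are $0.016$-sharp. With such errors, at any correlation strictly between $-1$ and $1$, every consumer pays $1$. Industry profit and consumer surplus both equal $1$.

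Now let the vendor's error be uniform on $[-1/2,1/2]$, with standard deviation about $0.29$. Charging $H$ when $S>3$ produces no false positives, so it is an equilibrium by condition (9) in Appendix B.4. A fraction $e^{-1.5}-e^{-2.5}\approx0.141$ of consumers pay $2.5$. Profit rises to about $1.21$ and consumer surplus falls to about $0.79$.

## 7. Discussion

**Better private models need not end homogenization.** With binary predictions, accuracy $a^{1/n}$ is enough to prevent displacement. With valuation estimates and prices in the range (4), no level of private accuracy induces a firm to leave the vendor.

**Exact agreement differs from high correlation.** In the range (4), small Gaussian errors with correlation $0.999$ support only the low price. The same errors with correlation one support the high price.

The results have limits. Sections 4 and 5 concern different classes of algorithms, and neither contains the other. For large $n$, the range (4) requires very price-sensitive consumers. The converse in Theorem 5.3 concerns common rules and omits three boundary values. Finally, the restricted price menu matters. With unrestricted prices, $\sigma=0$ and bounded valuations, profits are zero under every information structure (Xu, Zhang, and Zhao, 2026).

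### 7.1. Legal Implications

Jo et al. propose that choosing a weaker model could serve as a "plus factor" in an antitrust case. Our results show that the loss of accuracy can be large enough to observe. They also show that even a very large loss can be in a firm's unilateral interest once its rivals have adopted. A test that asks only whether a firm acted against its own interest may therefore miss the harm. Under the conditions of Theorem 5.5, a single firm that is known to use its own estimate restores the low price for every consumer.

## A. Model (Continued)

### A.1. Gains and Potentials

The *excess* of a strategy is its payoff minus the payoff from always charging $L$ against the same rivals. It equals the expectation of the gain (1) times the indicator that the firm charges $H$. For $0\le k\le n$, define

$$
\Phi(k)=\sum_{j<k}d_j,\qquad\Psi(k)=\sum_{j<k}e_j .
$$

**Lemma A.1.** *We have $e_j\le d_j$ and $e_j\le-L/n\le d_0$ for all $j$. The quantities $d_{n-1}$, $d_0$, $\Phi(n)$ and $d_0+d_{n-1}$ have the same signs as, respectively,*

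$$
R-n(1-\sigma),\qquad n\sigma R-1,\qquad R-\bar R_n,\qquad R-\frac{1+n(1-\sigma)}{1+n\sigma}.
$$

*If $d_0<0$, then $d_j\le d_0$ for $j\le n-2$, and charging $L$ always earns at least $L/n$.*

*Proof.* The first two claims follow from (1), which gives

$$
\Phi(n)=H\Big(\frac1n+\sigma\sum_{k=1}^{n-1}\frac1k\Big)-L\Big(\frac1n+(1-\sigma)\sum_{k=1}^{n-1}\frac1k\Big).
$$

If $d_0<0$, then $\sigma<1/n$. Hence $(1-\sigma)/(n-j)\ge1/n$ for $j\ge1$, which gives both remaining claims. ∎

Thus (4) says $d_0<0<d_{n-1}$ and $\Phi(n)<0$. Condition (5) says $0<d_{n-1}<-d_0$, which implies (4) and is equivalent to it when $n=2$. Both ranges are empty if $n(1-\sigma)\ge1/(n\sigma)$. Otherwise both contain all $R$ slightly above $n(1-\sigma)$.

### A.2. Sharp Errors

Let $\delta=(h-m)/6$. Call a continuous density $g$ on $\mathbb R$ *$\eta$-sharp* if $g(z')\le\eta g(z)$ whenever $z$ and $z'$ have the same sign and $\delta\le|z|\le|z'|-\delta$. One-dimensional marginals of a $W^{1,1}$ density lie in $W^{1,1}(\mathbb R)$, and we use their continuous versions.

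**Lemma A.2.** *Let $Z_i$ have a continuous density that is log-concave or has bounded support. For every $\eta>0$, the density of $\varepsilon Z_i$ is $\eta$-sharp for all small $\varepsilon$. If $Z_i$ is standard Gaussian, it is $\exp(-3\delta^2/(2\varepsilon^2))$-sharp.*

*Proof.* A density supported in $(-2\delta,2\delta)$ is $0$-sharp. For a log-concave density $g$, there are $t_0,r>0$ with $g(t')\le e^{-r|t'-t|}g(t)$ whenever $t,t'$ have the same sign and $t_0\le|t|\le|t'|$. The scaled density is therefore $e^{-r\delta/\varepsilon}$-sharp once $\delta/\varepsilon\ge t_0$. The Gaussian bound follows from $z'^2-z^2\ge3\delta^2$. ∎

## B. Proofs

### B.1. Proof of Theorem 4.1

*Independence is an equilibrium.* This step is the argument for Lemma 5.1 of Jo et al. A lone adopter receives an independent prediction of accuracy $a$. It could obtain the same thing by flipping its own prediction with probability $(b-a)/(2b-1)$. Since following is a BNE, no rule based on that prediction is a profitable deviation.

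*Adoption is an equilibrium exactly when (2) holds.* When all rivals follow the vendor, doing likewise has excess

$$
\Gamma^*=\mathbb E\big[\theta UD_H(U)+(1-\theta)(1-U)D_L(1-U)\big].
$$

Following an independent prediction of accuracy $t$ has excess

$$
\Gamma(t)=\theta t\,\mathbb E D_H(U)+(1-\theta)(1-t)\,\mathbb E D_L(1-U)=tM+(1-\theta)\,\mathbb E D_L(1-U).
$$

A firm that leaves has four pure rules. The two constant rules were available without leaving, so they are unprofitable. Reversing the prediction has excess $\Gamma(1-b)$. Since $D_L<0$, this is at most $\Gamma(b)$ if $M\ge0$, and it is negative if $M<0$. As $\Gamma^*\ge0$, adoption is an equilibrium exactly when $\Gamma^*\ge\Gamma(b)$.

From the distribution of $U$ we get $\Gamma^*-\Gamma(a)=\rho a(1-a)\kappa$, where

$$
\begin{aligned}
\kappa&=\theta(d_{n-1}-d_0)+(1-\theta)(e_{n-1}-e_0)\\
&=\frac{\theta H-(n-1)L}{n}-\sigma\theta(H-L)=\theta(H-L)(\sigma_n^*-\sigma).
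\end{aligned}
$$

Since $\Gamma(b)-\Gamma(a)=(b-a)M$, the condition is (2). If $\kappa\le0$, then $\Gamma(a)\ge\Gamma^*\ge0$. This forces $M>0$, and (2) fails. So $\sigma<\sigma_n^*$ is necessary.

*Profits and welfare.* Let $A$ be the probability that all predictions are correct, and $B$ the probability that at least one is. Industry profit is shared equally and equals

$$
\theta L+\theta(H-L)\big((1-\sigma)A+\sigma B\big)+(1-\theta)LB .
$$

Under adoption, $(A,B)=(\mathbb E[U^n],\,1-\mathbb E[(1-U)^n])$. Under independence, $(A,B)=(b^n,\,1-(1-b)^n)$. Subtracting gives (3).

By Jensen's inequality, $\mathbb E[(1-U)^n]\ge(1-a)^n>(1-b)^n$, so $B$ is smaller under adoption. High types always buy and low types buy with probability $B$. Total surplus is therefore weakly smaller under adoption. If profit is strictly larger, consumer welfare is strictly smaller.

*The interval.* Suppose $\kappa>0$. Then (2) holds on a nonempty interval starting at $a$. The left side of (3) decreases in $b$ and the right side increases, so it suffices to verify (3) at $b=a$. Put

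$$
\xi_1=a-a^n=a(1-a)\sum_{j=0}^{n-2}a^j,\qquad \xi_0=(1-a)-(1-a)^n=a(1-a)\sum_{j=0}^{n-2}(1-a)^j .
$$

Then $\xi_1\ge\xi_0>0$. At $b=a$, the left side of (3) minus the right side is

$$
\rho\big[\theta(H-L)((1-\sigma)\xi_1-\sigma\xi_0)-(1-\theta)L\xi_0\big]\ge\rho\xi_0\big[\theta H-L-2\sigma\theta(H-L)\big]\ge\rho\xi_0\,n\kappa>0.\qquad∎
$$

### B.2. Proof of Theorem 4.2

The stated inequality is $b^n<\mathbb E[U^n]$. It is necessary because the right side of (3) is positive.

For sufficiency, assume it holds, so that $b<1$. Take $\sigma=0$ and $L=1$. Summing the binomial series gives

$$
nD_H(u)=Ru^{n-1}-\sum_{j=0}^{n-1}u^j,\qquad nD_L(u)=-\sum_{j=0}^{n-1}u^j .
$$

For each $\theta<1$, choose $R$ so that $\theta D_H(b)=-(1-\theta)D_L(1-b)$, and call this positive number $\gamma$. Under independence, the probability-weighted gain from charging $H$ is $(2b-1)\gamma>0$ after a high prediction and $-(2b-1)\gamma<0$ after a low one. So following is a BNE under independence.

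As $\theta\to1$, $R$ tends to $R_0=\sum_{j=0}^{n-1}b^{-j}>1$. We check that every remaining condition holds strictly at $(\theta,R)=(1,R_0)$. By continuity, they then hold for $\theta$ close to $1$.

Under adoption, the weighted gain after a high prediction is $g_1=\mathbb E[UD_H(U)]$. It satisfies

$$
ng_1=\sum_{j=1}^n\big(b^{j-n}\,\mathbb E[U^n]-\mathbb E[U^j]\big).
$$

The term $j=n$ is zero. For $j<n$, the assumption and Jensen's inequality give $b^{j-n}\mathbb E[U^n]>\mathbb E[U^n]^{j/n}\ge\mathbb E[U^j]$. So $g_1>0$.

The weighted gain after a low prediction is

$$
g_0=\mathbb E[(1-U)D_H(U)]=(1-a)\big(\rho D_H(0)+(1-\rho)D_H(a)\big).
$$

Here $D_H(0)=-1/n$ and $nD_H(a)=a^{n-1}\sum_{j=0}^{n-1}(b^{-j}-a^{-j})<0$. So $g_0<0$, and following is a BNE under adoption.

Finally, $\Gamma(b)=b(g_1+g_0)<g_1=\Gamma^*$, which gives (2) strictly. Inequality (3) reduces to $\mathbb E[U^n]>b^n$. Theorem 4.1 completes the proof. ∎

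### B.3. Proof of Lemma 5.1

We prove a quantitative statement for general gains, which we use again in B.7.

Take $f$ right-continuous, and let the signed measure $\nu$ be its derivative. Let $\mu$ be the restriction of $-\nu$ to $(m,\infty)$. It is a nonnegative measure that gives positive mass to every open subinterval of $(m,\bar w)$. Put

$$
K=|\nu|((-\infty,m])>0,\qquad I=[m+\delta,m+2\delta],\qquad J=[m+4\delta,m+5\delta].
$$

**Proposition B.1.** *Let the gains be any real numbers with $e_j<0$, $e_j\le d_j$, and $\Phi(k)<0$ for $1\le k\le n$. Define*

$$
c=\min_{1\le k\le n}\frac{-\Phi(k)}k,\qquad\beta=\min_j|e_j|,\qquad C=\max_j\max\{|d_j|,|e_j|\},
$$

$$
\eta_0=\frac1C\min\Big\{\beta\,\mathbb P(W\in J),\ \frac{c\,\mu(I)}K\Big\}.
$$

*Suppose each firm observes $W$ plus an error. Let the error vector be independent of $W$, with density $g\in W^{1,1}(\mathbb R^n)$ whose marginals $g_i$ are $\eta$-sharp for some $\eta<\eta_0$. Then in every BNE each firm charges $H$ with probability zero.*

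*Proof.* Fix a BNE, and let $y_i(x_i)\in[0,1]$ be the probability that firm $i$ charges $H$ at score $x_i$. We may set $y_i=0$ wherever the score has density zero.

For $y\in[0,1]^n$, let $\hat\Phi(y)$ and $\hat\Psi(y)$ be the expectations of $\Phi(N)$ and $\Psi(N)$, where $N$ is a sum of independent $\mathrm{Bernoulli}(y_i)$ variables. These functions are affine in each coordinate. Their partial derivatives in $y_i$ are firm $i$'s expected gains against the two types.

Write $y(x)=(y_1(x_1),\dots,y_n(x_n))$. Let $\gamma_i(w,x_{-i})$ equal $\partial_i\hat\Phi(y(x))$ if $w\ge h$ and $\partial_i\hat\Psi(y(x))$ if $w<h$. With $\mathbf 1=(1,\dots,1)$, define

$$
G_i(x_i)=\iint f(w)\,\gamma_i(w,x_{-i})\,g(x-w\mathbf 1)\,dx_{-i}\,dw .
$$

Firm $i$'s excess is $\int y_iG_i$. So, almost everywhere, $y_i=1$ where $G_i>0$ and $y_i=0$ where $G_i<0$.

*Step 1: an identity.* By Fubini's theorem, $G_i\in W^{1,1}(\mathbb R)$, and $G_i'$ is obtained by replacing $g$ with $\partial_ig$. Also $G_i'=0$ almost everywhere on $\{G_i=0\}$. Therefore $y_iG_i'=(G_i^+)'$ almost everywhere, where $G_i^+=\max\{G_i,0\}\in W^{1,1}(\mathbb R)$. It follows that

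$$
\int y_iG_i'=0.\tag{6}
$$

Define

$$
P(w)=\int\hat\Phi(y(x))\,g(x-w\mathbf 1)\,dx,\qquad Q(w)=\int\hat\Psi(y(x))\,g(x-w\mathbf 1)\,dx .
$$

Since $g\in W^{1,1}$, both functions are bounded and have bounded continuous derivatives. The difference $\hat\Phi(y(x))-y_i(x_i)\partial_i\hat\Phi(y(x))$ does not depend on $x_i$, so its integral against $\partial_ig(x-w\mathbf 1)$ is zero. Hence

$$
P'(w)=-\sum_i\int y_i(x_i)\,\partial_i\hat\Phi(y(x))\,\partial_ig(x-w\mathbf 1)\,dx,
$$

and likewise for $Q$. Summing (6) over $i$ gives

$$
\int_{-\infty}^hfQ'+\int_h^\infty fP'=0 .
$$

The density $f$ is integrable and of bounded variation, so it vanishes at $\pm\infty$. Integration by parts yields

$$
0=f(h)\big(Q(h)-P(h)\big)-\int_{(-\infty,m]}Q\,d\nu+\int_{(m,h]}Q\,d\mu+\int_{(h,\infty)}P\,d\mu.\tag{7}
$$

*Step 2: signs.* Let $u(w)=\sum_i\int y_i(t)g_i(t-w)\,dt$. This is the expected number of firms charging $H$ given $W=w$, and it is continuous in $w$. We have $-Ck\le\Psi(k)\le\Phi(k)\le-ck$ for all $k$, so $-Cu\le Q\le P\le-cu$. Then (7) implies

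$$
c\int u\,d\mu\le C\int_{(-\infty,m]}u\,d|\nu|.\tag{8}
$$

*Step 3: low scores receive the low price.* Fix $t\le m+3\delta$. For $w\in J$ and $w'\ge h$, we have $t-w\le-\delta$ and $t-w'\le t-w-\delta$. Sharpness gives $g_i(t-w')\le\eta g_i(t-w)$.

Let $p_H(t)$ and $p_L(t)$ be the integrals of $f(w)g_i(t-w)$ over $w\ge h$ and $w<h$. Integrating the last inequality against $f(w)f(w')$ gives $\mathbb P(W\in J)\,p_H(t)\le\eta\,p_L(t)$. Since $\eta<\eta_0$, we obtain $G_i\le Cp_H-\beta p_L<0$ at almost every such $t$ with positive score density. So $y_i=0$ almost everywhere on $(-\infty,m+3\delta]$.

*Step 4: conclusion.* Let $w'\le m$, $w\in I$ and $t>m+3\delta$. Then $t-w\ge\delta$ and $t-w'\ge t-w+\delta$, so $g_i(t-w')\le\eta g_i(t-w)$. With Step 3, this gives $u(w')\le\eta\min_Iu$. By (8),

$$
c\int u\,d\mu\le CK\eta\min_Iu\le\frac{CK\eta}{\mu(I)}\int u\,d\mu .
$$

Since $CK\eta<c\,\mu(I)$, the integral is zero. By continuity, $u=0$ on $(m,\bar w)$. The bound $u(w')\le\eta\min_Iu$ then gives $u=0$ on $(-\infty,m]$. Hence $\mathbb E[u(W)]=0$. ∎

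Under the hypotheses of Lemma 5.1, Lemma A.1 shows that the gains (1) satisfy the assumptions of Proposition B.1. Lemma A.2 supplies $\varepsilon_0$. Always charging $L$ is a BNE because $d_0<0$ and $e_0<0$. This proves Lemma 5.1. ∎

### B.4. Proof of Lemma 5.2

Here $d_0<0<d_{n-1}$ and $e_{n-1}=-L$. Let $T_0$ be the set of scores at which $\pi>L/(L+d_{n-1})$. Every common rule with $T\subseteq T_0$ is a BNE. Indeed, the gain is $\pi d_{n-1}-(1-\pi)L>0$ on $T$, and it is $\pi d_0+(1-\pi)e_0<0$ off $T$.

Let $q(w)=\mathbb P(S\in T\mid W=w)$, and write $q=q(W)$. The rule has excess

$$
\mathbb E[q\,d_{n-1}\mathbf 1_{\tau_H}]-L\,\mathbb P(S\in T,\tau_L).
$$

Consider a firm that switches algorithms. Given $W$ and its new output, all rivals charge $H$ with probability $q$, and otherwise all charge $L$. Its gain against low types is negative, so its excess is at most $\mathbb E[(q\,d_{n-1}+(1-q)d_0)^+\mathbf 1_{\tau_H}]$. Subtracting, we see that switching is strictly unprofitable if

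$$
\mathbb E\big[\min\{q\,d_{n-1},\,(1-q)|d_0|\}\,\mathbf 1_{\tau_H}\big]>L\,\mathbb P(S\in T,\tau_L).\tag{9}
$$

Condition (9) also makes the rule's excess positive, so each firm earns more than $L/n$ by Lemma A.1.

It remains to find $T\subseteq T_0$ satisfying (9). Put $\alpha=|d_0|/(|d_0|+d_{n-1})$. The minimum in (9) equals $q\,d_{n-1}$ whenever $q\le\alpha$. Let $T_k$ consist of those $s\in T_0$ for which the fractional part of $ks$ is below $\alpha$.

Fejér's lemma states that $\int p(s)\chi(ks)\,ds\to\int p\cdot\int_0^1\chi$ as $k\to\infty$, for integrable $p$ and bounded measurable $\chi$ of period one. Applied to the conditional density of $S$, it gives

$$
\mathbb P(S\in T_k\mid W=w)\to\alpha\,\mathbb P(S\in T_0\mid W=w)\le\alpha .
$$

By dominated convergence, the left side of (9) minus the right side tends to

$$
\alpha\,\mathbb E\big[(\pi d_{n-1}-(1-\pi)L)\mathbf 1_{S\in T_0}\big]>0 .
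$$

So $T_k$ satisfies (9) for large $k$.

Finally, suppose the vendor's error is Gaussian. Then $\pi\to1$ as the score tends to infinity. Take $T=(t,\infty)$ and fix $h<w_1<w_2<\bar w$. For large $t$, we have $T\subseteq T_0$ and $q(w_2)\le\alpha$. The left side of (9) is then at least $d_{n-1}\,q(w_1)\,\mathbb P(w_1\le W\le w_2)$, and the right side is at most $Lq(h)$. Gaussian tails give $q(w_1)/q(h)\to\infty$ as $t\to\infty$, so (9) holds for large $t$. ∎

### B.5. Proof of Theorem 5.3

Assume (4), and take $\varepsilon_0$ from Lemma 5.1. With own algorithms, the only BNE has every consumer buying at $L$ and every firm earning $L/n$. It is an equilibrium, because $H$ has negative gain against rivals who charge $L$, whatever the firm knows.

Lemma 5.2 gives an adoption equilibrium that does not depend on $\varepsilon$ and pays each firm more than $L/n$. In it, a positive mass of consumers pays $H$ and nobody pays less than $L$. This proves 1–3.

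For the converse, $d_0$, $d_{n-1}$ and $\Phi(n)$ are all nonzero. By Lemma A.1, the failure of (4) leaves three cases.

*Case 1: $d_0>0$.* Fix any common rule $T$. A firm that charged $H$ exactly to the high types would improve its payoff by

$$
d_0\,\mathbb P(S\notin T,\tau_H)+L\,\mathbb P(S\in T,\tau_L)\ge\min\{d_0,L\}\,\mathbb E[\min\{\pi,1-\pi\}]>0 .
$$

This bound does not depend on $T$. Charging $H$ when $X_i\ge h$ differs from that ideal rule with probability tending to zero as $\varepsilon\to0$. So for small $\varepsilon$, no common rule is an equilibrium.

*Case 2: $d_0<0$ and $d_{n-1}<0$.* All gains are negative. Every BNE pays each firm $L/n$, under either choice of algorithms.

*Case 3: $d_0<0$ and $\Phi(n)>0$.* For a profile $y$ of rules on own scores, let

$$
\mathcal J(y)=\mathbb E\big[\hat\Phi(y(X))\mathbf 1_{\tau_H}+\hat\Psi(y(X))\mathbf 1_{\tau_L}\big].
$$

A unilateral change of rule changes $\mathcal J$ and the deviator's payoff by the same amount. Every maximizer of $\mathcal J$ is therefore a BNE.

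A maximizer exists by a compactness argument of the kind used by Milgrom and Weber (1985). Each firm's set of rules is weak-* compact in $L^\infty(\mathbb R)$. The function $\mathcal J$ is a finite sum of terms $\int p(x)\prod_{i\in A}y_i(x_i)\,dx$, with $A\subseteq\{1,\dots,n\}$ and $p\in L^1(\mathbb R^n)$. Such a term is jointly weak-* continuous when $p$ is a finite sum of products of integrable functions of one variable. These $p$ are dense in $L^1$, and the approximation is uniform in $y$. So $\mathcal J$ is continuous and attains its maximum.

The rules $y_i=\mathbf 1\{X_i\ge h\}$ give $\mathcal J\to\theta\Phi(n)$ as $\varepsilon\to0$. By Lemma A.1, $\Phi(k)\le0<\Phi(n)$ for $k<n$, and $\Psi(k)\le-L/n$ for $k\ge1$. Hence, at a maximizer, with probability tending to one, all firms charge $H$ if the type is high and all charge $L$ if it is low. Each firm's payoff in this BNE tends to $(\theta H+(1-\theta)L)/n$.

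Under any common rule, each firm earns at most

$$
\frac1n\,\mathbb E[\max\{\pi H,L\}]<\frac1n\,\mathbb E[\pi H+(1-\pi)L]=\frac{\theta H+(1-\theta)L}{n}.
$$

The inequality is strict because $\mathbb P(0<\pi<1)>0$. So property 2 fails for small $\varepsilon$. ∎

### B.6. Proof of Proposition 5.4

Let $t$ and $s$ be the true and false positive rates, and suppose rivals follow the vendor. Given type $\tau_H$, a firm's expected gains after a high and a low prediction are

$$
r_1=\rho d_{n-1}+(1-\rho)D_H(t),\qquad r_0=\rho d_0+(1-\rho)D_H(t).
$$

Since $D_H(0)=d_0<0<d_{n-1}=D_H(1)$, the polynomial $D_H$ has a root in $(0,1)$. For $t$ in an open interval around this root, $r_0<0<r_1$. Fix such a $t\in(0,1)$.

After a low prediction, the expected gain is negative against both types. Following has excess at least $\theta tr_1-sL$. A firm that switches to its own algorithm has excess at most

$$
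\theta\max\{0,\ tr_1+(1-t)r_0\}<\theta tr_1 .
$$

For small $s$, following therefore has positive excess, is a BNE, and is better than any switch. Each firm earns more than $L/n$ by Lemma A.1. The rest is as in the first part of B.5. ∎

### B.7. Proof of Theorem 5.5

As $\varepsilon_c\to0$, $\mathbb P(\tau_H\mid S\ge h)\to1$. For small $\varepsilon_c$, Lemma 5.2 thus provides the profitable BNE after universal adoption.

Suppose instead that some firm, say firm 1, uses its own algorithm. Whichever algorithm firm 2 uses, their two errors have a joint density in $W^{1,1}(\mathbb R^2)$. Consider an auxiliary game between these two firms, with the same scores and with gains

$$
(\tilde d_0,\tilde d_1)=(d_0,d_{n-1}),\qquad(\tilde e_0,\tilde e_1)=(d_0,d_0).
$$

By (5), $d_0<0<d_{n-1}$ and $d_0+d_{n-1}<0$. Proposition B.1 and Lemma A.2 therefore apply when $\varepsilon_1$ is small, and one $\varepsilon_1$ serves for the finitely many adoption profiles. So nobody charges $H$ in any BNE of the auxiliary game.

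By Lemma A.1, the auxiliary gains are at least the true gains of firms 1 and 2, whatever the other firms do. For a pair of rules $y$, let $\tilde G_i(y)$ be the auxiliary version of $G_i$, and put $\mathcal B_i(y)=\mathbf 1\{\tilde G_i(y)\ge0\}$. Both are nondecreasing in $y$.

Let $y^0$ be the rules of firms 1 and 2 in a BNE of the true game. Then $y^0\le\mathcal B(y^0)$ almost everywhere. The iterates $y^{k+1}=\mathcal B(y^k)$ therefore increase to a limit $y^\infty$, and $\tilde G_i(y^k)$ increases to $\tilde G_i(y^\infty)$.

Where $y_i^\infty>0$, some $\tilde G_i(y^k)$ is nonnegative, and so is $\tilde G_i(y^\infty)$. Where $\tilde G_i(y^\infty)>0$, the iterates eventually equal one. Thus $y^\infty$ is a BNE of the auxiliary game. It vanishes almost surely, and hence so does $y^0$.

Firms 1 and 2 therefore always charge $L$. Every other firm then has negative gain by Lemma A.1, and also charges $L$.

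A firm that declines to adopt consequently earns $L/n$, whatever algorithms its rivals choose. A firm that adopts earns $L/n$ if some rival declines, and strictly more if none does. Adoption is weakly dominant. ∎
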